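# Estimating High-Dimensional Conditional Densities in Polynomial Time Without Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reisach et al. (2025) recast conditional density estimation as regression on kernel-transformed responses, so that it can benefit from high-dimensional regression methods. We study how much data a polynomial-time method of this kind needs when a $q$-dimensional response depends on $d$ covariates through $r$ unknown linear features. The covariate law is unknown and only has to satisfy a Poincaré inequality and have bounded Fisher information. For $s$-smooth densities, our estimator attains integrated squared error $n^{-2s/(2s+r+q)}+d/n$ once $n\ge d^{\max(1,k/2)}$, both up to logarithmic factors. Here $k$ is a moment order, which we show is always finite. For every such covariate law and typical features, one can take $k$ to be the generative leap exponent of the corresponding Gaussian model. We prove a low-degree lower bound with the same exponent $k/2$, again for every such law. The computational threshold known for Gaussian covariates is thus universal.

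## 1 Introduction

A conditional density records everything that covariates $X$ say about a response $Y$. It is needed whenever the shape of the response distribution matters, as in probabilistic forecasting or the study of inequality. With many covariates, smoothness alone does not make it estimable from a realistic sample. One has to exploit low-dimensional structure that is not known in advance.

Reisach, Collier, Luedtke and Chambaz (2025) leave the discovery of this structure to a regression method. Their estimator, *condensité*, regresses kernel targets $K_h(Y-Y')$ on $(X,Y')$, where $Y'$ is an auxiliary sample. Their theory covers the exact least-squares minimizer over a convex class of limited entropy. Classes with unknown features are not convex, and searching them exhaustively takes time exponential in the dimension. This leaves open the question behind their experiments: when can a feasible computation find the structure, and from how many observations?

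We study this question for index models, in which $Y$ depends on $X$ through a few linear features. All three synthetic mechanisms of Reisach et al. have this form. To our knowledge, sharp answers have so far required Gaussian or spherically symmetric covariates.

**Contribution.** We construct a polynomial-time estimator for an unknown covariate law that may be dependent, skewed and multimodal. Up to logarithms, its error is the classical rate for known features plus $d/n$. For typical features, it needs the same power of $d$ as in the Gaussian model, and we show that low-degree methods cannot do better. Section 2 reviews earlier work, Section 3 states the results, and Section 4 gives the algorithm. Sections 5 and 6 discuss the findings. All proofs are in the appendices.

## 2 Related Literature

We distinguish work on statistical rates from work on computational thresholds.

**Statistical approaches.** Kernel targets go back to Fan et al. (1996), and Izbicki and Lee (2017) regress basis coefficients instead. Efromovich (2007) and Bilodeau et al. (2023) give minimax theory. For index models, inverse regression (Li, 1991) is fast, but it needs a linearity condition on the covariates and can miss features. Li and Dong (2009) relax that condition. Hristache et al. (2001) and Xia (2007) alternate between local fits and updates of the features, and Xia does so with kernel targets. These iterations start from a smoother in the full dimension.

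**Computational approaches.** For Gaussian covariates, Chen and Meka (2020) learn polynomial links from nearly linear samples. Damian et al. (2024) and Damian, Lee and Bruna (2025) identify the threshold $d^{\max(1,k^\star/2)}$ for general links, where $k^\star$ is the *generative leap exponent*. Their algorithms and lower bounds use Hermite polynomials. Diakonikolas et al. (2025) give a robust iterative method that uses $d^{O(k)}$ samples when moments of order $k$ are informative.

Beyond the Gaussian law, Latourelle-Vigeant and Misiakiewicz (2026) treat spherically symmetric covariates, and Bruna et al. (2023) study gradient descent for a single index. Diakonikolas, Kane and Ma (2026) obtain robust learning algorithms under log-concave covariates through a spectral analysis of polynomial correlations.

**Placing our contribution.** We grow a subspace as in Diakonikolas et al. (2025), using an unfolded tensor statistic like that of Damian, Lee and Bruna (2025). We then refine it in the spirit of Xia (2007). In place of Hermite polynomials we use the roots-of-unity representation of cumulants due to Good (1975). Iterating a Poincaré inequality on polynomials with centered derivatives is a known device (Götze and Sambale, 2019; Liu and Li, 2022).

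What is new is the exponent $k/2$ under an unknown non-Gaussian law, the accompanying rate for the density, and the universality of the threshold from both sides. Universality relies on a version of the near-normality of random projections (Diaconis and Freedman, 1984; Hall and Li, 1993) that holds jointly with all other directions at once. The lower bound uses the notion of coordinate degree (see Kunisky, 2025).

## 3 Method

We first describe the setting and the construction, and then state the guarantees.

### 3.1 Overview

**Setting and objective.** We observe $n\ge3$ independent copies of $(X,Y)\in\mathbb R^d\times[0,1]^q$, with conditional density
$$f^\star(y|x)=g(U^\top x,y).$$
The matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns. We call $g$ the *link* and $Z=U^\top X$ the *features*. The link, the matrix $U$ and the law $P_X^\star$ of $X$ are all unknown.

We write $\|\cdot\|$ for the norm of $L^2(P_X^\star\otimes\mathrm{Unif}[0,1]^q)$, so that $\|\hat f-f^\star\|^2$ is the integrated squared error (ISE). The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, the operator norm is $\|\cdot\|_{\rm op}$, and $P_S$ is the orthogonal projection onto $S$.

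**Key idea.** Suppose that a subspace $S\subset\mathbb R^d$ has been found. The part of the features that it misses has size
$$\delta(S)=|P_{S^\perp}U|.$$
We multiply a kernel target by a function of the known directions:
$$\zeta(x,y)=e^{-|y-y'|^2/2}\cos(w\cdot x+\varphi),\qquad y'\in[0,1]^q,\quad w\in S,\quad\varphi\in\{0,\pi/2\}.\tag{1}$$
New directions appear in the correlations of such *targets* with polynomials in $X$.

To control the noise in these correlations without knowing $P_X^\star$, we use other observations as auxiliary samples. Take $k+1$ independent observations $(X^{(a)},Y^{(a)})$, let $\omega=e^{2\pi\mathrm i/(k+1)}$, and set
$$\Xi=\sum_{a=0}^k\omega^aX^{(a)},\qquad T_j[\zeta]=\mathbb E\big[\zeta(X^{(0)},Y^{(0)})\,\Xi^{\otimes j}\big],\quad0\le j\le k.\tag{2}$$
A cyclic shift of the observations shows that $\omega\Xi$ has the same law as $\Xi$. Hence, whatever the covariate law,
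$$\mathbb E\,\Xi^{\otimes j}=0\quad\text{for }1\le j\le k.\tag{3}$$
This identity takes the place of Hermite orthogonality. The leading directions of the tensors $T_j[\zeta]$ reduce $\delta(S)$ to a small constant. A sequence of regressions on kernel targets then reduces it geometrically.

**Illustration.** For centered $X$, we have $T_1=\operatorname{Cov}(\zeta,X)$ and $T_2=\operatorname{Cov}(\zeta,XX^\top)$, as in inverse regression. Higher orders can be necessary. Let $r=q=1$ and $g(z,y)=1+\chi(z)\cos(2\pi y)$, where $\chi(z)e^{-z^2/2}$ is the $k$-th derivative of a small nonnegative smooth bump. The conditional mean of $Y$ is constant. For standard Gaussian $Z$, the first moment of $Z$ that depends on $Y$ is the $k$-th.

### 3.2 Theoretical Main Results

**Assumption 1.** The vector $X$ is centered and has moments of all orders. For every $C^1$ function $\phi$ whose gradient has polynomial growth,
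$$\kappa^{-1}|\mathbb E\nabla\phi(X)|^2\le\operatorname{Var}\phi(X)\le\kappa\,\mathbb E|\nabla\phi(X)|^2.$$

The right inequality is the Poincaré inequality. The left one is the Cramér–Rao inequality, which holds if the Fisher information matrix of $X$ is at most $\kappa I$. After centering, the following laws satisfy both with $\kappa$ independent of $d$:

- independent coordinates with a common Laplace, logistic or finite Gaussian mixture law;
- densities $e^{-\psi}$ with $\kappa^{-1}I\preceq\nabla^2\psi\preceq\kappa I$;
- a 1-Lipschitz image of a standard Gaussian vector, plus independent Gaussian noise of fixed variance;
- images of these under linear maps with singular values bounded above and below.

**Assumption 2.** For some $s\ge2$, the partial derivatives of $g$ of orders $0,\dots,\lfloor s\rfloor$ are continuous and bounded by $L$. Those of order $\lfloor s\rfloor$ are $(s-\lfloor s\rfloor)$-Hölder with constant $L$. Every feature matters, in the sense that for some $\lambda>0$,
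$$\mathbb E\int\nabla_zg(Z,y)\nabla_zg(Z,y)^\top dy\succeq\lambda I_r.$$

The next condition says that what a subspace misses is visible in moments of order at most $k$.

**Definition (order).** The law of $(X,Y)$ satisfies $\mathsf O(k,\rho,\gamma)$ if the following holds. For every subspace $S$ with $\delta(S)>\rho$, there are a target (1) with $|w|\le1/\gamma$, a unit vector $\theta\in\mathbb R^r$ and $1\le j\le k$ such that
$$\big|\operatorname{Cov}\big(\zeta(X,Y),(v\cdot X)^j\big)\big|\ge\gamma,\qquad v=P_{S^\perp}U\theta.$$

Constants $c,C>0$ depend only on $(r,q,s,L,\lambda,\kappa,k,\gamma)$ and may change from line to line.

**Theorem 1 (Risk bound).** *There is $\rho_0>0$, depending only on $(r,q,s,L,\lambda,\kappa)$, with the following property. Suppose that Assumptions 1 and 2 and $\mathsf O(k,\rho_0,\gamma)$ hold, and that*
$$n\ge C\,d^{\max(1,k/2)}\log^Cn.\tag{4}$$
*Then, with probability at least $1-1/n$, the output of Algorithm 1 satisfies*
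$$\|\hat f-f^\star\|^2\le C\Big(n^{-\frac{2s}{2s+r+q}}+\frac dn\Big)\log^Cn.\tag{5}$$
*The algorithm uses at most $Cn^{c_0}$ arithmetic operations, where $c_0$ is an absolute constant.*

The first term in (5) is the classical rate when $U$ is known. The second is the parametric cost of estimating $U$. The next result shows that the order condition excludes no model.

**Theorem 2 (Arbitrary features).** *Fix $(r,q,s,L,\lambda,\kappa)$ and $\rho>0$.*

*(a) There are $k$ and $\gamma>0$ such that every law satisfying Assumptions 1 and 2, in any dimension, satisfies $\mathsf O(k,\rho,\gamma)$.*

*(b) Fix a link that depends on $z$ only through finitely many polynomials $\pi_a(z)$ of degree at most $k$. Suppose that for each $a$ there is a bounded $\psi_a$ such that $\int\psi_a(y)g(z,y)\,dy$ is a strictly increasing function of $\pi_a(z)$. Then there is $\gamma>0$ such that every law with this link satisfying Assumptions 1 and 2 satisfies $\mathsf O(k,\rho,\gamma)$.*

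For instance, if each feature drives some summary of $Y$ in this monotone way, then nearly linear samples suffice.

We now identify the exponent for typical features. Fix a link $g$ that satisfies Assumption 2 when $Z\sim\mathcal N(0,I_r)$. In this Gaussian model, and for a proper subspace $V\subset\mathbb R^r$, let $k(V)$ be the least $j$ for which $\mathbb E[(P_{V^\perp}Z)^{\otimes j}\mid P_VZ,Y]$ is not constant. Then
$$k^\star=\max_Vk(V)$$
is finite and equals the generative leap exponent (see Appendix C.3).

Now let $X$ have any law satisfying Assumption 1, scaled so that $\mathbb E|X|^2=d$. Let $\tilde U\in\mathbb R^{d\times r}$ have independent $\mathcal N(0,1/d)$ entries, and let $f^\star(y|x)=g(\tilde U^\top x,y)$.

For the lower bound, choose $V$ with $k(V)=k^\star$, and let $g_0$ be the average of $g$ over a standard Gaussian vector in $V^\perp$. Consider testing the link $g_0$ against the link $g$ when both links, the covariate law and $\tilde UP_V$ are known. Let $\mathbb E_0$ and $\mathbb E_1$ denote the two expectations given $X_1,\dots,X_n$ and $\tilde UP_V$. A statistic has *degree at most $D$* if it is a sum of square-integrable terms, each involving at most $D$ of the responses. Its dependence on the covariates is unrestricted.

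**Theorem 3 (Universality of the threshold).** *The following hold as $d\to\infty$, uniformly over the covariate law for fixed $g$ and $\kappa$.*

*(a) With probability $1-o(1)$ over $\tilde U$, the hypotheses of Theorem 1 on the law hold with $k=k^\star$ and constants depending only on $g$ and $\kappa$. Thus (5) is attained once $n\ge Cd^{\max(1,k^\star/2)}\log^Cn$.*

*(b) Fix $\alpha>0$, and let $n\le d^{k^\star/2-\alpha}$ and $D\le d^{\alpha/(2k^\star)}$. With probability $1-o(1)$ over the covariates, every statistic $\phi$ of degree at most $D$ satisfies*
$$|\mathbb E_1\phi-\mathbb E_0\phi|^2\le d^{-\alpha/3}\operatorname{Var}_0\phi.$$

The two exponents match whenever $k^\star\ge2$. Part (b) bears on estimation because a consistent estimator solves the testing problem. Indeed, the two conditional densities are a constant distance apart by Lemma 5 below, so it suffices to compare the validation losses of the estimator and the null density.

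## 4 Implementation

**Tensor statistic.** We split the data into $C\log n$ batches of equal size $m$. A batch yields two independent sets of $m'=\lfloor m/(2k+2)\rfloor$ copies of $(\zeta,\Xi)$, and hence two empirical versions $\hat T,\hat T'$ of $T_j[\zeta]$. Viewed as $d\times d^{j-1}$ matrices, they satisfy
$$\hat T\hat T'^\top=\frac1{m'^2}\sum_{i,i'}\zeta_i\zeta'_{i'}\,(\Xi_i^\top\Xi'_{i'})^{j-1}\,\Xi_i\Xi_{i'}'^\top.$$
Let $\hat G_j[\zeta]$ be the symmetrized real part of this $d\times d$ matrix. It can be computed without forming any tensor.

**Regression classes.** Let $h\asymp n^{-1/(2s+r+q)}$, and let $\eta\ge h$ be a small constant fixed in Appendix B.4. Both are powers of two. Let $R$ be an integer of order $C\log n$.

The class $\mathcal A$ consists of functions on $\mathbb R^r\times[0,1]^q$ that vanish outside $[-R,R]^r\times[0,1]^q$. On each dyadic cube of side $h$ inside this set, they are polynomials of degree at most $\lfloor s\rfloor$ in the offset from the center, with coefficients bounded by a constant $L'=L'(r,q,s,L)$.

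Let $B_1,\dots,B_J$ be the dyadic cubes of side $\eta$ in $[-1/\eta,1/\eta]^r\times[0,1]^q$. For $W\in\mathbb R^{d\times r}$, define
$$\mathcal F(W)=\{a(W^\top x,y):a\in\mathcal A\},$$
$$\mathcal F^+(W)=\Big\{a(W^\top x,y)+\sum_{l=1}^J\mathbb 1_{B_l}(W^\top x,y)\,\beta_l\cdot x:\ a\in\mathcal A,\ |\beta_l|\le1\Big\}.$$

Let $K_h(y,y')$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $\lfloor s\rfloor$ on the cubes of side $h$ in $[0,1]^q$. To *fit* a class is to minimize over it, up to $1/n$, the average over a new batch of
$$\int\big[K_h(Y,y')-f(y'|X)\big]^2dy'.\tag{6}$$
This is the *condensité* criterion with the auxiliary sample integrated out. Gauss–Legendre quadrature with $M=O(h^{-q})$ auxiliary points evaluates it exactly.

**Algorithm.** Let $\varepsilon_n^2=C(n^{-2s/(2s+r+q)}+d/n)\log^Cn$, with $C$ large enough for Lemmas 6 and 7. Nets are taken inside the sets they cover.

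> **Algorithm 1.**
>
> 1. Start with the list $\mathcal S=\{\{0\}\}$.
> 2. Repeat the following for $C$ rounds, each on a new batch. Range over all $S$ in the list at the start of the round, all targets (1) with $(w,y')$ in a $c$-net of $\{w\in S:|w|\le1/\gamma\}\times[0,1]^q$, and all $1\le j\le k$. For each of the $C$ leading unit eigenvectors $e$ of $\hat G_j[\zeta]$, add $S+\mathbb Re$ to the list.
> 3. For each $S\in\mathcal S$, take a $\rho_0$-net of the orthonormal $r$-frames in $S$. Fit the union of the corresponding classes $\mathcal F(W)$, and keep the selected $W$.
> 4. For $\rho=\eta,\eta/2,\eta/4,\dots$, as long as $\eta\rho\ge\varepsilon_n$:
>    - Fit $\mathcal F^+(W)$. Let $S$ be the span of the columns of $W$ and the fitted $\beta_l$.
>    - Take an $\eta\rho$-net of $\{W+H:P_SH=H,\ W^\top H=0,\ |H|\le2\rho\}$, and fit the union of the classes $\mathcal F(W')$ over this net.
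>    - Replace $W$ by an orthonormal basis of the column space of the selected $W'$.
> 5. Return the last fit $\hat f$.

**Post-processing.** Projecting $\hat f(\cdot|x)$ in $L^2$ onto the set of densities gives a conditional density and cannot increase the ISE.

## 5 Discussion and Limitations

**Theoretical results.** Kernel targets play two roles. With a fixed bandwidth, they expose features that the conditional mean may hide. With a shrinking bandwidth, they give the nonparametric rate. The tensors need not point into the feature space, because unhelpful directions only lengthen a list from which the regression selects. This is why no linearity condition is needed.

**Lower bound.** Theorem 3(b) is a rigorous statement about a restricted class of tests. Like other low-degree bounds, it is evidence of hardness for all efficient algorithms and not a proof of it. For atypical features, such as sparse ones, we prove only the upper bound, and other methods can do better.

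**Limitations.** The constants are large, and those in Theorems 2 and 3(a) come from compactness. The algorithm takes the constants of the assumptions as input and uses $O(\log n)$ regressions instead of one. Assumption 1 excludes discrete covariates. We do not evaluate the method empirically, and we make no claim about neural networks or boosted trees.

## 6 Conclusion

Smooth conditional densities with a few unknown linear features can be estimated in polynomial time, at nearly the rate for known features, without a model for the covariates. For typical features, the required power of the dimension is determined by the link alone and agrees with the Gaussian case. Whether standard training of *condensité* reaches this threshold under the same covariate laws remains open.

## Appendix A. Glossary

| Symbol | Meaning |
|---|---|
| $\delta(S)$ | Size of the part of $U$ outside $S$ |
| $\delta(W)$ | The same quantity for the column space of $W$ |
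| $\zeta$, $\Xi$, $T_j[\zeta]$ | Target, cyclic sum and tensor from (1) and (2) |
| $\mathcal F(W)$, $\mathcal F^+(W)$ | Index class and its extension by local slopes |
| $\lVert F\rVert_p$ | $L^p$ norm of the Euclidean length of a random vector $F$ |
| $C_0,C_1$ | Constants at least $1$ that depend only on $(r,q,s,L,\lambda,\kappa)$, and not on $\eta$ |

## Appendix B. Proof of the Risk Bound

We first bound the tensors (B.1). We then show that step 2 finds a subspace with $\delta(S)\le\rho_0$ (B.2). Next we analyze a single regression (B.3), and finally we combine the parts (B.4). By (4), we may assume that $n\ge C$ and $m'\ge d$.

We use two standard inequalities. The first is from Tropp (2012, Theorems 1.5 and 1.6). Let $A_i$ be independent centered complex $d_1\times d_2$ matrices with $\|A_i\|_{\rm op}\le b$. Let $\sigma^2$ bound the operator norms of $\sum\mathbb EA_iA_i^*$ and $\sum\mathbb EA_i^*A_i$. Then
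$$\mathbb P\Big(\big\|\textstyle\sum A_i\big\|_{\rm op}\ge t\Big)\le(d_1+d_2)\exp\Big(-\dfrac{t^2}{2\sigma^2+2bt/3}\Big).\tag{7}$$
The same bound holds with $b=0$ when the $A_i$ are fixed matrices multiplied by independent standard Gaussian variables.

The second is Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $\bar\xi$ is the mean of $m$ independent copies of a variable $\xi\ge-b$, then with probability at least $1-e^{-t}$,
$$\mathbb E\xi-\bar\xi\le\sqrt{2t\,\mathbb E\xi^2/m}+bt/m.\tag{8}$$

### B.1 Controlling the tensors

**Lemma 1.** *Let $p\ge2$ and $0\le j\le k$. Let $X'$ be an independent copy of $X$, and let $B$ be any matrix of matching size. Then*
$$\|B\,\Xi^{\otimes j}\|_p\le Cp^j|B|,\qquad\|BX\|_p\le Cp|B|,$$
$$\|X^\top BX-\mathbb EX^\top BX\|_p\le Cp^2|B|,\qquad\|X\cdot X'\|_p\le Cp^2\sqrt d.$$

*Proof.* We may take $p$ to be a power of two. The Poincaré inequality extends to independent copies of $X$ with the same constant. Let $F$ be a centered vector-valued polynomial in such copies, so that $\|F\|_2^2\le\kappa\|\nabla F\|_2^2$. For $p\ge4$, the Poincaré inequality for $|F|^{p/2}$ and Hölder's inequality give
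$$\|F\|_p^p\le\|F\|_{p/2}^p+\tfrac14\kappa p^2\|F\|_p^{p-2}\|\nabla F\|_p^2.$$
Hence $\|F\|_p^2\le\|F\|_{p/2}^2+\frac14\kappa p^2\|\nabla F\|_p^2$. Iterating yields
$$\|F\|_p\le\sqrt\kappa\,p\,\|\nabla F\|_p.\tag{9}$$

For the first claim, we may assume that $B$ is symmetric in its $j$ tensor indices. If $j\ge1$, then $F=B\Xi^{\otimes j}$ is centered by (3). Moreover $|\nabla F|=j\sqrt{k+1}\,|B'\Xi^{\otimes(j-1)}|$, where $B'$ is a rearrangement of the entries of $B$. The claim follows from (9) by induction on $j$. The other claims follow from one or two applications of (9). ∎

By Markov's inequality with $p\asymp\log n$, a variable with $\|F\|_p\le Cp^ja$ for all $p\ge2$ exceeds $C'a\log^jn$ with probability at most $n^{-8}$. We use this without further comment.

**Lemma 2.** *Let $\zeta(X,Y)$ be real and square integrable, and let $1\le j\le k$. Then $T_j=T_j[\zeta]$ is the $j$-th derivative at zero of $w\mapsto\mathbb E[\zeta e^{w\cdot X}]/\mathbb Ee^{w\cdot X}$. In particular, it is real. Moreover $|T_j|^2\le C\operatorname{Var}\zeta$, and for $v\in\mathbb R^d$,*
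$$\operatorname{Cov}\big(\zeta,(v\cdot X)^j\big)=\sum_{l=1}^j\binom jl\langle T_l,v^{\otimes l}\rangle\,\mathbb E(v\cdot X)^{j-l}.\tag{10}$$

*Proof.* Let $X'$ be a further independent copy of $X$. Then $\Xi+X'=X^{(0)}+\Xi'$, where $\Xi'$ has the law of $\Xi$ and is independent of $(X^{(0)},Y^{(0)})$. Expand $\mathbb E[\zeta\,(v\cdot(\Xi+X'))^j]$ using each of these two decompositions. By (3),
$$\mathbb E[\zeta\,(v\cdot X)^j]=\sum_{l=0}^j\binom jl\langle T_l,v^{\otimes l}\rangle\,\mathbb E(v\cdot X)^{j-l}.$$
Since $T_0=\mathbb E\zeta$, this is (10).

By Lemma 1, the exponential moments are finite near zero. By Leibniz's rule, the stated derivatives satisfy the same triangular system, so they equal the $T_j$. Finally, (3) gives $|T_j|^2=\mathbb E[(\zeta-\mathbb E\zeta)\langle T_j,\Xi^{\otimes j}\rangle]$. By Lemma 1 this is at most $C(\operatorname{Var}\zeta)^{1/2}|T_j|$. ∎

### B.2 Finding a rough subspace

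**Lemma 3.** *Fix $\zeta$ with $|\zeta|\le1$ and $1\le j\le k$. View $T=T_j[\zeta]$ as a $d\times d^{j-1}$ matrix. With probability at least $1-n^{-2}$,*
$$\|\hat G_j[\zeta]-TT^\top\|_{\rm op}\le C\Big(\sqrt{\frac d{m'}}+\frac{d^{\max(1,j/2)}}{m'}\Big)\log^{2k+2}n.$$

*Proof.* Fix a complex matrix $B$ with $d^{j-1}$ rows and at most $d^k$ columns. We first show that, with probability at least $1-n^{-3}$,
$$\|(\hat T-T)B\|_{\rm op}\le C\,\frac{|B|+\sqrt d\,\|B\|_{\rm op}}{\sqrt{m'}}\log^{k+1}n.\tag{11}$$
The matrix on the left is a centered average of copies of $\zeta\,\Xi\Theta^\top$, where $\Theta=B^\top\Xi^{\otimes(j-1)}$. For unit vectors $a$ and $a'$, Lemma 1 and the Cauchy–Schwarz inequality give
$$\mathbb E|a^*\Xi|^2|\Theta|^2\le C|B|^2,\qquad\mathbb E|\Xi|^2|a'^*\Theta|^2\le Cd\,\|B\|_{\rm op}^2.$$
Set a summand to zero if $|\Xi||\Theta|>C\sqrt d\,|B|\log^kn$. With probability at least $1-n^{-7}$ this changes no summand, and it changes the mean by at most $C\sqrt d\,|B|n^{-4}$. Truncation and centering do not increase the second-moment matrices. Thus (7) and $m'\ge d$ give (11).

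Apply (11) to $\hat T'$ with $B=I$, and use $\|T\|_{\rm op}\le C$ from Lemma 2. This gives
$$\|\hat T'\|_{\rm op}\le C+C\,\frac{d^{(j-1)/2}+\sqrt d}{\sqrt{m'}}\log^{k+1}n.$$
Now write
$$\hat T\hat T'^\top-TT^\top=(\hat T-T)\hat T'^\top+\big((\hat T'-T)T^\top\big)^\top.$$
Apply (11) to the first term conditionally on $\hat T'$, and to the second term directly. In both cases $B$ has $d$ columns, so $|B|\le\sqrt d\,\|B\|_{\rm op}$. The sum is therefore at most $C\sqrt{d/m'}\,(\|\hat T'\|_{\rm op}+\|T\|_{\rm op})\log^{k+1}n$ in operator norm. Taking the symmetrized real part does not increase this norm. ∎

**Lemma 4.** *Under the hypotheses of Theorem 1, with probability at least $1-Cn^{-2}$, the list after step 2 contains a subspace with $\delta(S)\le\rho_0$.*

*Proof.* Let $S$ be in the list, with $\delta(S)>\rho_0$. Take $\zeta$, $j$ and $v=P_{S^\perp}U\theta$ from the order condition, and note that $|v|\le1$. By Lemma 1, the covariance in that condition is $C$-Lipschitz in $(w,y')$. Some target in a fine enough net therefore has covariance at least $\gamma/2$ in absolute value.

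For this target, (10) gives an $l\le j$ with $|\langle T_l,v^{\otimes l}\rangle|\ge c\gamma$. Thus $G=T_lT_l^\top$ satisfies $v^\top Gv\ge8\tau$ for a constant $\tau>0$. By Lemma 2, $\operatorname{tr}G\le C$. By Lemma 3 and (4), the estimate $\hat G$ satisfies $\|\hat G-G\|_{\rm op}\le\tau$.

By Weyl's inequality, all eigenvalues of $\hat G$ after the first $N_0=\lceil C/\tau\rceil$ are at most $2\tau$. Writing $e_a$ for its eigenvectors, we obtain
$$7\tau\le v^\top\hat Gv\le2\tau+(C+\tau)\sum_{a\le N_0}(e_a\cdot v)^2.$$
One of the leading eigenvectors $e$ thus has $(e\cdot v)^2\ge c'$ for a constant $c'>0$. Consequently,
$$\delta(S+\mathbb Re)^2=\delta(S)^2-\frac{|U^\top P_{S^\perp}e|^2}{|P_{S^\perp}e|^2}\le\delta(S)^2-c'.$$
The constant $c'$ does not depend on $S$, and $\delta(\{0\})^2=r$. Hence $\lceil r/c'\rceil$ rounds suffice. Each round uses a new batch, so Lemma 3 applies conditionally on the earlier rounds. ∎

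### B.3 Analyzing one regression

The next lemma shows that an accurate fit reveals the features. Its constant does not depend on the dimension of $S$.

**Lemma 5.** *If $f(y|x)$ depends on $x$ only through $P_Sx$, then $\delta(S)\le C_0\|f-f^\star\|$.*

*Proof.* Assume $\delta(S)>0$. By density, we may take $f$ to be a smooth, compactly supported function of $(P_Sx,y)$. Let $v\in S^\perp$ be a leading left singular vector of $P_{S^\perp}U$. Then $U^\top v=\sigma\theta$ with $|\theta|=1$ and $\sigma\ge\delta(S)/\sqrt r$.

Put $\chi(x,y)=\theta\cdot\nabla_zg(U^\top x,y)$ and $\phi(x)=\int(f^\star-f)\chi\,dy$. Since $\partial_vf=0$ and $\partial_vf^\star=\sigma\chi$,
$$\mathbb E\,\partial_v\phi(X)=\sigma\|\chi\|^2+\mathbb E\int(f^\star-f)\,\partial_v\chi\,dy.$$
Both $\chi$ and $\partial_v\chi$ are bounded. The last term is thus at most a constant times $\|f-f^\star\|$ in absolute value. So is the left side, by the Cramér–Rao inequality in Assumption 1. The claim follows from $\|\chi\|^2\ge\lambda$. ∎

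**Lemma 6.** *Let $\|W\|_{\rm op}\le2$, let $A\in\mathbb R^{r\times r}$ with $\|A\|_{\rm op}\le1$, and put $\Delta=U-WA$.*

*(a) Some $f_0\in\mathcal F(W)$ has $\|f_0-f^\star\|\le C_1|\Delta|+\varepsilon_n$.*

*(b) If $C_1|\Delta|\le1$, then some $f_0\in\mathcal F^+(W)$ has $\|f_0-f^\star\|\le C_1|\Delta|(\eta+|\Delta|)+\varepsilon_n$.*

*Proof.* With $z=W^\top x$, we have $f^\star(y|x)=g(A^\top z+\Delta^\top x,y)$. Let $a$ be the piecewise Taylor approximation of $g(A^\top z,y)$. It lies in $\mathcal A$ if $L'$ is large enough, and its error in $\|\cdot\|$ is at most
$$Ch^s+L\,\mathbb P(|W^\top X|\ge R)^{1/2}\le\varepsilon_n.$$
Part (a) follows because $g$ is Lipschitz and $\|\Delta^\top X\|_2\le\sqrt\kappa\,|\Delta|$.

For (b), let $(z_l,y_l)$ be the center of $B_l$, and put $\beta_l=\Delta\nabla_zg(A^\top z_l,y_l)$. Then $|\beta_l|\le\sqrt r\,L|\Delta|\le1$. By Taylor's theorem, the slope term approximates $f^\star(y|x)-g(A^\top z,y)$ up to a constant, independent of $\eta$, times
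$$|\Delta^\top x|^2+|\Delta^\top x|\big(\eta+\mathbb 1\{|z|\ge1/\eta\}\big)\le|\Delta^\top x|^2+\eta\,|\Delta^\top x|(1+|z|).$$
The Cauchy–Schwarz inequality and (9) with $p=4$ complete the proof. ∎

**Lemma 7.** *Let $\mathcal F$ be a fixed union of at most $C$ classes $\mathcal F(W)$ or $\mathcal F^+(W)$, and fix $f_0\in\mathcal F$. With probability at least $1-n^{-2}$, the fit satisfies*
$$\|\hat f-f^\star\|\le2\|f_0-f^\star\|+\varepsilon_n.$$

*Proof.* Each $f(\cdot|x)$ lies in the range of the projection $K_h$. Up to a term that does not depend on $f$, the loss (6) therefore equals
$$\ell[f]=\int f(y|X)^2dy-2f(Y|X).$$
Put $\xi_f=\ell[f]-\ell[f^\star]$ and $\nu_f(x)=\int(f-f^\star)^2(y|x)\,dy$. Then
$$\xi_f=\nu_f(X)-2\big\{(f-f^\star)(Y|X)-\mathbb E[(f-f^\star)(Y|X)\mid X]\big\},$$
so $\mathbb E\xi_f=\|f-f^\star\|^2$.

*Lower bound on the loss.* Let $t$ be the value of the slope term of $f$ at $(X,Y)$. As a function of $y$, this term is constant on a cube of volume $\eta^q$. Hence $\ell[f]\ge\eta^qt^2/2-2|t|-C$, and so $\xi_f\ge-C$.

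*Second moment.* We have $|f-f^\star|\le F_f(x):=C+\sum_l|\beta_l\cdot x|$, and $\|F_f(X)\|_p\le Cp$. Since $f^\star\le L$, the formula for $\xi_f$ gives $\mathbb E[\xi_f^2\mid X]\le CF_f^2\nu_f$. Splitting according to whether $F_f\le C\log n$ yields
$$\mathbb E\xi_f^2\le C\log^2(n)\,\mathbb E\xi_f+n^{-2}.$$

*Uniform deviation.* The class $\mathcal A$ has $N\le CR^rh^{-(r+q)}$ coefficients. An $n^{-4}$-net of all parameters has log-cardinality at most $C(N+d)\log n$. With probability at least $1-n^{-3}$, every observation has $|X_i|\le n$. On this event, moving to the net changes $\bar\xi_f$ and $\mathbb E\xi_f$ by at most $Cn^{-2}$. By (8) and a union bound, with probability at least $1-2n^{-3}$,
$$\bar\xi_f\ge\tfrac23\mathbb E\xi_f-\frac{C(N+d)\log^3n}m\quad\text{for all }f\in\mathcal F.$$

*The comparison function.* With probability at least $1-n^{-3}$, we have $F_{f_0}\le C\log n$ at all observations. The variable $\xi_{f_0}\mathbb 1\{F_{f_0}\le C\log n\}$ is bounded by $C\log^2n$, and its mean is within $n^{-2}$ of $\mathbb E\xi_{f_0}$. Applying (8) to its negative gives, with probability at least $1-2n^{-3}$,
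$$\bar\xi_{f_0}\le\tfrac43\mathbb E\xi_{f_0}+\frac{C\log^3n}m.$$

Since $\bar\xi_{\hat f}\le\bar\xi_{f_0}+1/n$, the last two displays give $\|\hat f-f^\star\|^2\le2\|f_0-f^\star\|^2+\varepsilon_n^2$. ∎

### B.4 Combining the parts

*Proof of Theorem 1.* Put $C_2=10C_0C_1^2$. Let $\eta$ be the largest power of two not exceeding $1/(4C_0C_2)$, and let $\rho_0=\eta/(8C_0C_1)$. If the constant in (4) is large enough, then $\varepsilon_n\le\eta^2$. There are at most $C\log n$ fits, each on a new batch. The conclusions of Lemmas 4 and 7 therefore hold throughout with probability at least $1-1/n$.

*Step 3.* Take $S\in\mathcal S$ with $\delta(S)\le\rho_0<1$. Then $P_SU$ has rank $r$. It equals $W_0A$ for an orthonormal frame $W_0$ in $S$ and some $A$ with $\|A\|_{\rm op}\le1$. Some frame $W$ in the net thus has $|U-WA|\le2\rho_0$. By Lemmas 5, 6(a) and 7, the selected frame satisfies
$$\delta(W)\le C_0(4C_1\rho_0+3\varepsilon_n)\le\eta.$$

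*Step 4.* Suppose that a round starts with $\delta(W)\le\rho\le\eta$. Put $A=W^\top U$ and $\Delta=U-WA$, so that $|\Delta|\le\rho$ and $W^\top\Delta=0$. The fit over $\mathcal F^+(W)$ depends on $x$ only through $P_Sx$. Lemmas 5, 6(b) and 7 give
$$\delta(S)\le C_0(4C_1\eta\rho+3\varepsilon_n).$$
Since $A^\top A=I-\Delta^\top\Delta$, we have $\|A^{-1}\|_{\rm op}\le2$. Hence $P_SU=(W+H)A$, where $H=P_S\Delta A^{-1}$ satisfies the constraints in step 4. Some $W'$ in the net thus has $|U-W'A|\le\delta(S)+\eta\rho$. By Lemmas 6(a) and 7, the second fit satisfies
$$\|\hat f-f^\star\|\le2C_1(\delta(S)+\eta\rho)+3\varepsilon_n\le C_2(\eta\rho+\varepsilon_n).$$
The selected $W'$ has rank $r$, because $W'^\top W'\succeq I$. Since $\varepsilon_n\le\eta\rho$, Lemma 5 gives $\delta(W')\le2C_0C_2\eta\rho\le\rho/2$, which is the hypothesis for the next round. In the last round $\eta\rho<2\varepsilon_n$, so $\|\hat f-f^\star\|\le3C_2\varepsilon_n$. This proves (5).

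*Running time.* All subspaces have dimension at most $C$, and the ratio of radius to mesh is at most $C$ for every net. All lists and nets thus have at most $C$ elements. The algorithm forms and diagonalizes at most $C$ matrices of size $d\le n$. It also solves at most $C\log n$ convex quadratic programs to accuracy $1/n$, each with box and ball constraints and at most $Cn$ variables. The total cost is at most $Cn^{c_0}$. ∎

## Appendix C. Determining the Order

### C.1 Passing to a limit

Given a subspace $S$, write $Z=Z^\parallel+Z^\perp$ with $Z^\parallel=U^\top P_SX$ and $Z^\perp=U^\top P_{S^\perp}X$. These vectors lie in $\mathbb R^r$ whatever the value of $d$.

**Lemma 8.** *Consider a sequence of laws satisfying Assumptions 1 and 2 with common constants. Suppose that the $i$-th law violates $\mathsf O(k_i,\rho,1/i)$ at a subspace $S_i$. Along a subsequence, the links converge locally uniformly to some $g$, and $(Z^\parallel,Z^\perp,Y)$ converges in law and in all moments. The limit has finite exponential moments near zero and satisfies:*

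*(i) $Y$ has conditional density $g(Z,\cdot)$ given $(Z^\parallel,Z^\perp)$;*

*(ii) $\mathbb E[(Z^\perp)^{\otimes j}\mid Z^\parallel,Y]$ is constant for all integers $j\le\liminf k_i$;*

*(iii) $g(Z,\cdot)$ is not almost surely a function of $Z^\parallel$.*

*Proof.* By (9), the $L^p$ norms of $Z^\parallel$ and $Z^\perp$ are $O(p)$ uniformly in $i$. The links are uniformly bounded and uniformly Lipschitz. The theorems of Prokhorov and Arzelà–Ascoli give the convergence, the exponential moments and (i).

For $t\in\mathbb R^r$, the vector $w=P_SUt$ lies in $S$ and satisfies $|w|\le|t|$ and $w\cdot X=t\cdot Z^\parallel$. In the limit, therefore,
$$\operatorname{Cov}\Big(e^{-|Y|^2/2}\,e^{y'\cdot Y+\mathrm it\cdot Z^\parallel},\,(\theta\cdot Z^\perp)^j\Big)=0$$
for all $t$, all $\theta$ and all $y'\in[0,1]^q$. By analyticity this extends to imaginary $y'$. Uniqueness of Fourier transforms gives (ii).

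By Lemma 5, every law in the sequence satisfies $\mathbb E\int(g(Z,y)-\phi(Z^\parallel,y))^2dy\ge(\rho/C_0)^2$, with its own link, for every bounded continuous $\phi$. This passes to the limit, and then extends to square-integrable $\phi$ by density. This proves (iii). ∎

*Proof of Theorem 2.* If (a) fails, Lemma 8 applies with $k_i=i$. The law of $Z^\perp$ is determined by its moments, so (ii) makes $Z^\perp$ independent of $(Z^\parallel,Y)$. By (i), $g(Z,\cdot)$ is then a function of $Z^\parallel$, which contradicts (iii).

If (b) fails, Lemma 8 applies with $k_i=k$ and the given link. By (ii), $\mathbb E[\pi_a(Z)\mid Z^\parallel,Y]$ depends only on $Z^\parallel$. Hence $\operatorname{Cov}(\psi_a(Y),\pi_a(Z)\mid Z^\parallel)=0$. By (i), this is the conditional covariance of $\pi_a(Z)$ with a strictly increasing function of itself. Each $\pi_a(Z)$ is therefore a function of $Z^\parallel$, which again contradicts (iii). ∎

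### C.2 Cumulants along a random direction

Let $\Psi(w)=\log\mathbb Ee^{w\cdot X}$, and let $\mathcal C_j=\nabla^j\Psi(0)$ be the $j$-th cumulant tensor. Square brackets denote contraction.

**Lemma 9.** *Fix $j\ge3$ and let $u\sim\mathcal N(0,I_d/d)$. There is $c_j>0$, depending only on $j$ and $\kappa$, such that for all $t>0$,*
$$\mathbb P\Big(\sup_{|v_2|,\dots,|v_j|\le1}|\mathcal C_j[u,v_2,\dots,v_j]|\ge t\Big)\le2d^{j}e^{-c_jdt^2}.$$

*Proof.* We apply Lemma 2 with $k=j$. For $\zeta=v\cdot X$, the generating function in that lemma is $v\cdot\nabla\Psi$. Hence
$$|\mathcal C_l[v]|\le C|v|\quad\text{for }2\le l\le j,\tag{12}$$
and $\mathcal C_1=0$.

For $\zeta=X^\top BX$, the generating function is $\langle B,\nabla^2\Psi\rangle+\nabla\Psi^\top B\,\nabla\Psi$. Its derivative of order $j-2$ at zero has norm at most $C|B|$, by Lemmas 1 and 2. The contribution of the second term is a sum of $2^{j-2}$ tensors $\mathcal C_a^\top B\,\mathcal C_{j-a}$, where each cumulant tensor is viewed as a matrix with $d$ rows. By (12), each of these has norm at most $C|B|$. Therefore
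$$|\mathcal C_j[B]|\le C|B|.\tag{13}$$

View $\sqrt d\,\mathcal C_j[u]$ as a $d\times d^{j-2}$ matrix. It is a Gaussian series. Its two variance parameters are the squared operator norms of $\mathcal C_j$ arranged as a $d\times d^{j-1}$ matrix and as a $d^2\times d^{j-2}$ matrix. These are bounded by (12) and (13). The supremum in the lemma is at most $\|\mathcal C_j[u]\|_{\rm op}$, so (7) gives the claim. ∎

### C.3 Typical features

We first compare $k^\star$ with the definition of Damian, Lee and Bruna (2025, Section 2). They construct a finite chain $\{0\}=V_0\subsetneq V_1\subsetneq\dots\subsetneq\mathbb R^r$. The space $V_{i+1}$ adds to $V_i$ the span of the conditional expectation, given $(P_{V_i}Z,Y)$, of the Hermite tensor of order $k(V_i)$ in $P_{V_i^\perp}Z$. Their exponent is $\max_ik(V_i)$, which is finite.

Given a proper subspace $V$, choose $i$ with $V_i\subset V$ and $V_{i+1}\not\subset V$. In a basis adapted to $V$, that conditional expectation has a nonzero entry with $l\ge1$ indices in $V^\perp$. The corresponding Hermite polynomial is a function of $P_VZ$ times a Hermite polynomial of degree $l$ in $P_{V^\perp}Z$. The tower property gives $k(V)\le l\le k(V_i)$. The two definitions therefore agree.

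*Proof of Theorem 3(a).* Write $\tilde U=U\Gamma$ with $\Gamma=(\tilde U^\top\tilde U)^{1/2}$, so that the link relative to $U$ is $g(\Gamma z,y)$. Call the pair $(P_X^\star,\tilde U)$ *$i$-typical* if

- $|\Gamma-I|\le1/i$ and $|\operatorname{Cov}(\tilde U^\top X)-I|\le1/i$, and
- the supremum in Lemma 9 is at most $1/i$ for every column $u$ of $\tilde U$ and every $3\le j\le i$.

The matrices $\tilde U^\top\tilde U$ and $\operatorname{Cov}(\tilde U^\top X)$ have mean $I$ and entries of variance $O(1/d)$. Together with Lemma 9, this shows that for fixed $i$ the pair is $i$-typical with probability $1-o(1)$, uniformly in $P_X^\star$.

Along any sequence of $i$-typical pairs with $i\to\infty$, the cumulants of $Z$ converge to those of $\mathcal N(0,I_r)$. Hence all $i$-typical pairs satisfy Assumption 2 with constants $2L$ and $\lambda/2$ once $i$ is large. Let $\rho_0$ correspond to these constants. It remains to show that, for some large $i$, every $i$-typical pair satisfies $\mathsf O(k^\star,\rho_0,1/i)$.

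Suppose not, and pass to the limit in Lemma 8. There $Z\sim\mathcal N(0,I_r)$ and the link is $g$. Every joint cumulant of $(Z,Z^\perp)$ of order at least three that involves a coordinate of $Z$ vanishes. Put
$$A=\operatorname{Cov}(Z^\perp,Z),\qquad\xi=Z^\perp-AZ.$$
All mixed cumulants of $Z$ and $\xi$ vanish, so these vectors are independent. By (i), $\xi$ is then independent of $(Z,Y)$.

By (ii) with $j=1$, the vectors $Z^\perp$ and $Z^\parallel$ are uncorrelated. Hence $A=\operatorname{Cov}(Z^\perp)$. This matrix is symmetric, and it is nonzero by (iii). So $V=\ker A$ is a proper subspace. Moreover $P_VZ^\perp=0$ almost surely, which makes $P_VZ$ a function of $Z^\parallel$. Property (ii) now implies that
$$\mathbb E\big[(A\theta\cdot Z+\theta\cdot\xi)^j\mid P_VZ,Y\big]$$
is constant for all $\theta$ and all $j\le k^\star$. By independence and induction on $j$, so is $\mathbb E[(A\theta\cdot Z)^j\mid P_VZ,Y]$. Since $A\theta$ ranges over $V^\perp$, we obtain $k(V)>k^\star$, a contradiction. ∎

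## Appendix D. Proof of the Lower Bound

*Proof of Theorem 3(b).* Write $k=k^\star$. Since $n\ge1$, we have $\alpha\le k/2$ and hence $D\le d^{1/4}$. By Lemma 1 and $\mathbb E|X|^2=d$, with probability $1-o(1)$,
$$\max_{i,i'}\Big|\frac{X_i\cdot X_{i'}}d-\mathbb 1\{i=i'\}\Big|\le\mu:=\frac{C\log^2d}{\sqrt d}.$$
Fix covariates with this property, and fix $\tilde UP_V$. Write $\tilde U^\top X_i=(z_i,Z_i')\in V\times V^\perp$, so that the $z_i$ are fixed. Let $\mathcal N$ denote standard Gaussian measure.

*The hidden features.* For a set $I$ of $l\le D$ indices, the vector $(Z_i')_{i\in I}$ is centered Gaussian with covariance $\mathrm{Id}+H$, where $\|H\|_{\rm op}\le D\mu$. Let $\mathcal R$ be its density with respect to $\mathcal N$, and let $\mathcal R_j$ be the Hermite component of degree $j$.

The Hermite coefficients have generating function $e^{w^\top Hw/2}$. Replacing $H$ by $tH$ therefore multiplies $\mathcal R_j$ by $t^{j/2}$. Computing the second moment of the resulting Gaussian density ratio gives
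$$\sum_jt^j\|\mathcal R_j\|_{L^2(\mathcal N)}^2=\det(\mathrm{Id}-t^2H^2)^{-1/2}\quad\text{for }0<t<1/\|H\|_{\rm op}.$$
Take $t=1/(2D\mu)$, which is at least $1$ for large $d$. Then
$$\sum_{j\ge kl}\|\mathcal R_j\|_{L^2(\mathcal N)}^2\le\big(2^r(2D\mu)^k\big)^l.\tag{14}$$

*The statistic.* Under the null, the responses are independent with densities $g_0(z_i,\cdot)$. The Hoeffding decomposition gives
$$\phi-\mathbb E_0\phi=\sum_{1\le|I|\le D}\phi_I.$$
The terms are orthogonal, and $\phi_I$ depends only on $(Y_i)_{i\in I}$ and has mean zero in each of these variables. Define
$$\Phi_I(z'_I)=\int\phi_I(y_I)\prod_{i\in I}g(z_i,z_i',y_i)\,dy_I.$$
By Jensen's inequality, $\int\Phi_I^2\,d\mathcal N\le\mathbb E_0\phi_I^2$. Also $\mathbb E_1\phi_I=\int\Phi_I\mathcal R\,d\mathcal N$.

Since $k(V)=k$, every polynomial $\pi$ of degree less than $k$ satisfies
$$\int\pi(z')\,g(z,z',y)\,\mathcal N(dz')=g_0(z,y)\int\pi\,d\mathcal N.$$
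This holds for almost all $(z,y)$ by definition, and for all $(z,y)$ by continuity. As $\phi_I$ has mean zero in each variable, $\Phi_I$ is orthogonal in each $z_i'$ to all polynomials of degree less than $k$. Its Hermite expansion thus contains only total degrees of at least $k|I|$.

*Conclusion.* By (14) and two applications of the Cauchy–Schwarz inequality,
$$|\mathbb E_1\phi-\mathbb E_0\phi|^2\le\operatorname{Var}_0(\phi)\sum_{l=1}^D\big(2^rn(2D\mu)^k\big)^l.$$
Our assumptions give $2^rn(2D\mu)^k\le Cd^{-\alpha/2}\log^{2k}d$. The sum is therefore at most $d^{-\alpha/3}$ for large $d$. ∎
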